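# Optimal preconditioning of distributed weighted least squares by random probing, with consequences for weakly-constrained data assimilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted least-squares problem is considered whose terms are held by different processors, are independent with arbitrary known laws, and have uniformly well-conditioned local Hessians. A stationary iteration is described whose preconditioner is built from products with random vectors. After $k$ steps it is as accurate as every parallel algorithm that uses $C$ bits in all and $k$ communication rounds once the right-hand side is known. Accuracy is measured in mean square over the data and a random right-hand side, up to any prescribed additive tolerance, and arithmetic is not counted. Each processor needs $O(1+C/n)$ products, where $n$ is the sum of the local dimensions. This order is sharp for the method, and the constant is independent of the laws, the dimension and the number of processors. For weakly-constrained 4D-Var under a detectability condition, the preconditioner approximates the model, inflates the model-error covariances and adds an observation-like term.

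## 1. Introduction

Many large estimation problems have the form

$$
\min_x\ \frac12\sum_{j=1}^N\|A_jZ_jx-b_j\|^2_{W_j^{-1}}, \tag{1.1}
$$

where $Z_j$ extracts the variables occurring in the $j$-th term, $A_j$ is a model matrix, $W_j$ is symmetric positive definite, and each term has its own processor. In weakly-constrained 4D-Var, the terms correspond to time sub-windows [9]. Let $Z$ be obtained by stacking the $Z_j$, and let $K$ and $F$ be block diagonal with blocks $K_j=A_j^TW_j^{-1}A_j$ and $F_j=A_j^TW_j^{-1}$. The normal equations then read

$$
Z^TKZ\,x=Z^TFb. \tag{1.2}
$$

The usual preconditioner for (1.2) keeps the weights and approximates the model. Gratton, Gürol, Simon and Toint [11], extending an observation of Braess and Peisker [4], showed that this can fail, because ill-conditioned weights amplify the approximation error. Other preconditioners have been proposed since [6, 19], and the sensitivity to the approximate model is still reported [12]. This raises three questions. How should the approximation be combined with the weights? Must one look inside the model to find a good approximation? Could a parallel algorithm of a completely different kind do better?

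We answer these questions when the terms are independent random objects with known laws, the eigenvalues of the $K_j$ lie in $[1,\kappa]$, and the right-hand side is random. A competing algorithm may inspect its matrices freely, do unlimited arithmetic and prepare any preconditioner in advance. It is limited only to $C$ bits of communication in all, and to $k$ rounds after the right-hand side arrives. Theorem 2.2 shows that one linear iteration matches the mean-square error of all such algorithms, up to any tolerance $\eta$. Its preconditioner solves a self-consistent equation and uses only $O(1+C/n)$ matrix-vector products per processor, where $n$ is the order of $K$. The constant depends on $\kappa$, $k$ and $\eta$ alone.

The closest earlier bounds known to us are those of Arjevani and Shamir [2]. They treat several rounds under a restriction on the vectors that processors may form, and a single round without it. They ask for unrestricted bounds with several rounds. Other lower bounds concern matrix-vector algorithms [7] or the total number of bits [21]. All of these exhibit particular hard instances, whereas our result identifies an optimal method for every law. Its overhead is proportional to $C+n$, so it remains informative for sparse and structured models, which have far fewer than $n^2$ parameters. It is also uniform in the number of processors.

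Several ingredients are borrowed. The self-consistent equation is the coherent potential approximation [20], and the iteration is a form of expectation propagation [16] with frozen precisions. The link between this equation and free probability is due to Neu and Speicher [17]. Our Lemma 2.5 is close in spirit to the intrinsic freeness of [3], and its induction follows the pointer-chasing argument of [18]. Improving a preconditioner with test vectors is familiar from bootstrap multigrid [5], and learning a matrix from a finite family through products is studied in [1]. The stopping argument is an energy increment, as in [10].

Section 2 contains the method and the proof of its optimality. An example in Section 3 shows that the number of random vectors has the right order. Section 4 treats data assimilation, and Section 5 concludes.

## 2. Optimal preconditioning of distributed least squares

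The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and a contraction is a matrix of norm at most one. All random variables take values in standard Borel spaces. We study (1.2) under three assumptions.

**A1.** The matrix $Z$ is known and has full column rank. Each $Z_j$ has full row rank $n_j$. We set $n=\sum_j n_j$.

**A2.** Processor $j$ holds data $\theta_j$. The $\theta_j$ are independent and their laws are known. The $n_j\times n_j$ matrices $K_j$ and $F_j$ are functions of $\theta_j$, with $I\preceq K_j\preceq\kappa I$ and $\|F_j\|\le1$.

**A3.** One has $b=\Lambda\xi$, where $\Lambda$ is a known contraction and $\xi$ is uniform on the unit sphere of $\mathbb R^n$, independently of the data.

Rectangular $F_j$ can be made square by adding zero columns or dummy unknowns. Assumption A3 describes a centred Gaussian right-hand side with its radial factor removed. We write $u=Zx$ for the solution, and note that $\|u\|\le1$.

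A *protocol* proceeds in rounds. In each round all processors broadcast simultaneously, and a message is any measurable function of the sender's data and of what is already public. A preparation phase with any finite number of rounds comes first. Then $\xi$ is made public, $t$ further rounds take place, and an output $z$ is formed from the public information. We call this a *$t$-round protocol*.

Its *cost* is at most $C$ if, for each $\xi$, the list of all messages in both phases takes at most $2^C$ values. This is the case for self-delimiting messages of total length at most $C$ bits. Our bounds extend to randomized protocols by averaging over the seed.

Vectors are broadcast by *rounding*. For a vector of dimension $d$ and norm at most $\beta$, round each coordinate towards zero to a multiple of $\rho/\sqrt d$. The error is at most $\rho$, the norm does not increase, and a unary code uses at most $(2+\beta/\rho)d$ bits. Each processor can do this for its own coordinates.

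The information used to build a preconditioner is represented by a $\sigma$-field $\mathcal F$, generated by a random variable. We call $\mathcal F$ *admissible* if the $\theta_j$ are independent given $\mathcal F$, and $\xi$ is independent of $(\mathcal F,\theta_1,\dots,\theta_N)$. Protocols may use $\mathcal F$ free of charge. We write $\overline X=\mathbb E[X\mid\mathcal F]$. A matrix is *public* if it is $\mathcal F$-measurable. It is *local* if it is block diagonal and its $j$-th block depends only on $\theta_j$ and $\mathcal F$. We shall use the following elementary fact.

**(R)** If conditionally independent data each produce a message, they remain conditionally independent given these messages. The conditional law of each datum is changed only by its own message.

We now define the preconditioner. Let $\mathcal K$ be the set of block-diagonal matrices $\tilde K$ with $I\preceq\tilde K\preceq\kappa I$. The subscripts $d$ and $o$ denote the block-diagonal part of a matrix and the remainder. For $\tilde K\in\mathcal K$, set

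$$
P=Z^T\tilde KZ,\qquad G=ZP^{-1}Z^T,\qquad S=\big(I+(K-\tilde K)G_d\big)^{-1},\qquad T=S(K-\tilde K), \tag{2.1}
$$

and let $q=1-1/\kappa$.

**Lemma 2.1.** *For $\tilde K\in\mathcal K$, the matrices $G$, $G_d$ and $G_o$ are contractions, $\|S\|\le\kappa^2$, $\|S^{-1}\|\le\kappa$, and $T$ is symmetric. For admissible $\mathcal F$, there is exactly one public $\tilde K\in\mathcal K$ such that*

$$
\overline T=0. \tag{2.2}
$$

*For this choice, the matrices $Y_0=I$ and $Y_{r+1}=(G_o\overline{TY_rT}\,G_o)_d$ are positive semidefinite and satisfy $\operatorname{tr}Y_r\le n\kappa q^r$.*

**Proof.** Since $\tilde K^{1/2}G\tilde K^{1/2}$ is an orthogonal projector, $0\preceq G\preceq\tilde K^{-1}\preceq I$. The same holds for $G_d$, which is invertible by A1. This bounds $G$, $G_d$, $G_o$ and $S^{-1}$.

Because $\tilde K/\kappa\preceq K\preceq\kappa\tilde K$, the matrix $J=I+G_d^{1/2}(K-\tilde K)G_d^{1/2}$ has its spectrum in $[1/\kappa,\kappa]$. Hence

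$$
S=I-(K-\tilde K)G_d^{1/2}J^{-1}G_d^{1/2} \tag{2.3}
$$

exists and has norm at most $\kappa^2$. With $\omega=G_d^{-1}-\tilde K$, we also have

$$
S=G_d^{-1}(K+\omega)^{-1}=I-TG_d, \tag{2.4}
$$

so $T$ is symmetric. The identity $v^TG_{jj}^{-1}v=\min\{x^TPx:Z_jx=v\}$ gives

$$
v^T\omega_jv=\min\Big\{\sum_{i\ne j}(Z_ix)^T\tilde K_i(Z_ix)\ :\ Z_jx=v\Big\}. \tag{2.5}
$$

By (2.4), equation (2.2) says that $\tilde K$ is a fixed point of

$$
\Psi(\tilde K)=\Big(\overline{(K+\omega)^{-1}}\Big)^{-1}-\omega .
$$

This map has the variational description

$$
v^T\Psi(\tilde K)v=\min_{\overline w=0}\ \mathbb E\big[(v+w)^TK(v+w)+w^T\omega w\ \big|\ \mathcal F\big], \tag{2.6}
$$

where the minimum over random vectors $w$ is attained when $(K+\omega)(v+w)$ is public. Jensen's inequality and the choice $w=0$ show that $\Psi$ maps $\mathcal K$ into itself.

Suppose that $\tilde K\succeq(1-\tau)\tilde K'$ with $0\le\tau\le1$. Then $\omega\succeq(1-\tau)\omega'$ by (2.5), and (2.6) yields

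$$
\Psi(\tilde K)\succeq(1-\tau)\Psi(\tilde K')+\tau I\succeq(1-q\tau)\Psi(\tilde K').
$$

Starting from $\tau=1$, and exchanging the two matrices, we obtain

$$
\|\Psi^r(\tilde K)-\Psi^r(\tilde K')\|\le\kappa q^r\qquad\text{for all }\tilde K,\tilde K'\in\mathcal K. \tag{2.7}
$$

The iterates of $\Psi$ therefore converge to a unique fixed point.

At this point $\overline S=I$, so (2.4) gives $\overline{S(K+\omega)S^T}=\tilde K+\omega$. Moreover $\overline{SKS^T}\succeq I$ and $\overline{S\omega S^T}=\omega+\overline{TG_d\omega G_dT}$. Consequently

$$
\overline{TG_d\omega G_dT}\preceq\tilde K-I\preceq q\tilde K .
$$

The diagonal blocks of $G\tilde KG=G$ show that $(G_o\tilde KG_o)_d=G_d\omega G_d$. Since each $Y_r$ is positive semidefinite by induction,

$$
\operatorname{tr}(\tilde KY_{r+1})=\operatorname{tr}\big(Y_r\,\overline{TG_d\omega G_dT}\big)\le q\operatorname{tr}(\tilde KY_r),
$$

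and the last claim follows. $\square$

With $\tilde K$ given by (2.2), the iteration is

$$
h^0=\overline{SF}\,b,\qquad h^{t+1}=SFb-TG_oh^t,\qquad x^t=P^{-1}Z^Th^t,\qquad u^t=Zx^t=Gh^t. \tag{2.8}
$$

Each step takes one round. Writing it as $h^{t+1}=Fb-(K-\tilde K)(G_dh^{t+1}+G_oh^t)$ shows what it does. Processor $j$ solves the problem in which its own term is exact and every other term is replaced by $\frac12\|Z_ix\|^2_{\tilde K_i}-(h_i^t)^TZ_ix$. It then chooses $h_j^{t+1}$ so that replacing its own term in the same way would leave that solution unchanged.

It remains to choose $\mathcal F$. Given an integer $m$, call the local matrices

$$
T,\qquad SF,\qquad TY_rT\quad(0\le r<m)
$$

the *test matrices* of $\mathcal F$. Their norms are bounded in terms of $\kappa$ and $m$.

**Probing with $p$ vectors and tolerance $\rho$.** Let $\mathcal F_0$ be trivial. At stage $i=0,1,\dots$, draw a public $n\times p$ matrix $\Omega$ with independent, equally likely entries $\pm(np)^{-1/2}$. For each test matrix $X$ of $\mathcal F_i$, the processors broadcast their rows of $X\Omega$, with a total error of at most $\rho$ in the Frobenius norm. Let $\mathcal F_{i+1}$ be generated by $\mathcal F_i$, $\Omega$ and these messages.

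Every $\mathcal F_i$ is admissible, by (R). We can now state the main result.

**Theorem 2.2.** *For every $\kappa\ge1$, $k\ge0$ and $\eta>0$, there are $m$, $\rho>0$ and $c$, depending only on these three numbers, with the following property. Assume A1–A3, let $C\ge n$, and probe with $p\ge cC/n$ vectors. Then, at all but at most $c$ stages $i$, the iteration (2.8) built from $\mathcal F_i$ satisfies*

$$
\mathbb E\|V(u-u^t)\|^2\le\mathbb E\|Vu-z\|^2+\eta \tag{2.9}
$$

*for every $t\le k$, every fixed contraction $V$, and the output $z$ of every $t$-round protocol of cost at most $C$. If $\|z\|\le1$, then moreover*

$$
\Big|\,\mathbb E\|Vu-z\|^2-\mathbb E\|V(u-u^t)\|^2-\mathbb E\|Vu^t-z\|^2\Big|\le\eta. \tag{2.10}
$$

The matrix $V$ selects the quantity of interest, and the exceptional stages depend neither on it nor on the protocol. By (2.10), a protocol that is nearly as accurate as (2.8) must return nearly the same vector. A first consequence is that access to the entries of the matrices gains at most a constant factor in communication.

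**Corollary 2.3.** *Assume A1–A3 and let $C\ge n$. There are $c=c(\kappa,k,\eta)$ and a randomized protocol of cost at most $cC$, with at most $c$ preparation rounds, in which processor $j$ accesses its data only through at most $cC/n$ products of $K_j$ or $F_j$ with vectors. For each $t\le k$, its mean-square error after $t$ rounds exceeds that of any $t$-round protocol of cost $C$ by at most $\eta$.*

**Proof.** Apply Theorem 2.2 with $\eta/2$, and stop at the first stage that is not exceptional. By (2.3), Richardson's iteration for $J$ applies $S$ to any fixed accuracy with a bounded number of products with $K$. Use it, with rounding, in the probing stages and in (2.8). All matrices in (2.8) are bounded in terms of $\kappa$, so an accuracy depending only on $(\kappa,k,\eta)$ suffices. $\square$

The proof of Theorem 2.2 has two parts. We first show that (2.8) is optimal whenever no short message can predict the test matrices. We then show that probing brings about this situation.

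For $n\times n$ matrices, let $\langle B,X\rangle=n^{-1}\operatorname{tr}(B^TX)$. For a bounded random matrix $X$ and a bounded random vector $y$, define

$$
\gamma_s(X)=\sup_{\mathcal B}\ \mathbb E\max_{B\in\mathcal B}\langle B,X\rangle,\qquad
\gamma_s(y)=\sup_{\mathcal B}\ \mathbb E\max_{v\in\mathcal B}v^Ty .
$$

Here $\mathcal B$ ranges over *codebooks* of at most $2^s$ contractions in the first case, and of at most $2^s$ vectors in the unit ball in the second. We write $\gamma_s(\cdot\mid\mathcal G)$ for the same quantity under a conditional law. Each supremum can be restricted to a countable dense family, so nearly optimal codebooks can be chosen measurably.

The quantity $\gamma_s(X)$ is unchanged by transposition, and does not increase when $X$ is multiplied by fixed contractions. If $\mathcal G'$ adds to $\mathcal G$ a message with at most $2^{s'}$ possible values, taking the union of the codebooks gives

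$$
\mathbb E\,\gamma_s(X\mid\mathcal G')\le\mathbb E\,\gamma_{s+s'}(X\mid\mathcal G). \tag{2.11}
$$

We use two standard facts, in which $c_0$ is an absolute constant.

**(HW)** Let $g\in\mathbb R^d$ have independent entries, all $N(0,1/d)$ or all uniform on $\{\pm d^{-1/2}\}$. If $\mathcal B$ contains at most $2^s$ contractions and $1\le s\le d$, then
$$\mathbb E\max_{B\in\mathcal B}|g^TBg-d^{-1}\operatorname{tr}B|\le c_0\sqrt{s/d}.$$
This follows from the Hanson–Wright inequality [22, Theorem 6.2.1] and a union bound.

**(S)** Let $g\sim N(0,I_n/n)$, let $\mathcal T\subset\mathbb R^n$ be bounded, and set $w=\mathbb E\sup_{v\in\mathcal T}v^Tg$. Then $\mathcal T$ contains a $\rho$-net with at most $2^{c_0nw^2/\rho^2}$ points. This is Sudakov's inequality [22, Section 7.4].

The next lemma says that an unpredictable matrix, applied to an independent unpredictable vector, gives a result that stays unpredictable after the vector is disclosed.

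**Lemma 2.4.** *For $a,\rho\in(0,1]$ there are $a'\in(0,1]$, $\epsilon>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $X$ be a random contraction with $\gamma_n(X)\le\epsilon$, and set $\phi(v)=\gamma_{a'n}(Xv)$ for deterministic $v$. Then $\phi$ is a seminorm with $\phi(v)\le\|v\|$, and every random vector $y$ in the unit ball satisfies*

$$
\mathbb E\,\phi(y)\le\rho+\gamma_{an}(y).
$$

**Proof.** By its definition, $\phi$ is convex, positively homogeneous, even, and bounded by the norm. Hence $\phi(v)=\max_{v'\in\mathcal T}v'^Tv$ for a compact subset $\mathcal T$ of the unit ball. Let $g\sim N(0,I/n)$ be independent of $X$, and put $w=\mathbb E\phi(g)$. We claim that, if $1/n\le a'\le1/3$,

$$
w^2\le2^{-a'n}+\gamma_n(X)+c_0\sqrt{3a'}. \tag{2.12}
$$

For each $g$, choose a nearly optimal codebook for $Xg$, and let $\zeta(X,g)$ be the index of its first maximizing element. There are at most $2^{a'n}$ indices. Set

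$$
\pi_l=\mathbb P(\zeta=l\mid g),\qquad v_l=\mathbb E[Xg\mid g,\zeta=l].
$$

By the Cauchy–Schwarz inequality, it suffices to bound $\mathbb E\sum_l\pi_l\|v_l\|^2$ by the right-hand side of (2.12).

Take $M=\lceil4^{a'n}\rceil$ independent copies $X_1,\dots,X_M$ of $X$, independent of $(X,g)$, and set $X_0=0$. Let $X'$ be the first copy with $\zeta(X_i,g)=\zeta(X,g)$, or zero if there is none. Since $\pi(1-\pi)^M\le1/M$,

$$
\mathbb E[g^TX^TX'g\mid g]=\sum_l\pi_l\big(1-(1-\pi_l)^M\big)\|v_l\|^2\ge\sum_l\pi_l\|v_l\|^2-2^{-a'n}\|g\|^2 .
$$

On the other hand, $M+1\le2^{3a'n}\le 2^n$. Applying (HW) with the matrices fixed gives

$$
\mathbb E\,g^TX^TX'g\le\mathbb E\max_{0\le i\le M}\langle X_i,X\rangle+c_0\sqrt{3a'}\le\gamma_n(X)+c_0\sqrt{3a'},
$$

because the $X_i$ form a codebook independent of $X$. This proves (2.12).

Now choose $a'$, $\epsilon$ and $n_0$ so that $c_0w^2\le a\rho^2$. By (S), $\mathcal T$ has a $\rho$-net $\mathcal B$ with at most $2^{an}$ points. Then $\phi(y)\le\rho+\max_{v\in\mathcal B}v^Ty$, and we take expectations. $\square$

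It follows that each unpredictable factor in a product costs one round.

**Lemma 2.5.** *For $\ell\ge1$ and $\eta>0$ there are $\epsilon>0$ and $c\ge1$ with the following property. Let $\mathcal F$ be admissible, and let $X_1,\dots,X_\ell$ be local contractions with $\mathbb E\gamma_{C+cn}(X_t\mid\mathcal F)\le\epsilon$. Let $G_1,\dots,G_\ell$ be public contractions, of which $G_2,\dots,G_\ell$ have zero diagonal blocks. If $z$ is the output of an $(\ell-1)$-round protocol of cost at most $C$ and $\|z\|\le1$, then*

$$
\big|\mathbb E\,z^TX_\ell G_\ell\cdots X_1G_1\xi\big|\le\eta .
$$

**Proof.** We first decouple consecutive factors. For $\mathcal I\subset\{1,\dots,N\}$, let $E_{\mathcal I}$ project onto the blocks in $\mathcal I$. For $t\ge2$, the matrix $G_t$ is the average of $4E_{\mathcal I_t}G_t(I-E_{\mathcal I_t})$ over all subsets $\mathcal I_t$. Put $\mathcal I_1=\{1,\dots,N\}$ and $\mathcal I_{\ell+1}=\emptyset$, and absorb the projectors into the $X_t$. At the price of a factor $4^{\ell-1}$, we may assume that $X_t$ vanishes outside the fixed set of blocks $\mathcal U_t=\mathcal I_t\setminus\mathcal I_{t+1}$. Note that $\mathcal U_t\cap\mathcal U_{t+1}=\emptyset$.

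Fix $\rho\in(0,1]$ with $4^{\ell-1}(4\ell+1)\rho\le\eta$, and set $a_0=\rho^2/2$. For $0\le t<\ell$, let $a_{t+1}$ and $\epsilon_t$ be given by Lemma 2.4 for $(a_t,\rho)$. Let $n_0$ be the largest of the associated thresholds.

The codebooks $\{\pm e_ie_l^T\}$ show that $\mathbb E\|X_1\|\le n^3\epsilon$. For small $\epsilon$, this settles the case $n<n_0$. Assume from now on that $n\ge n_0$.

Set $y_0=\hat y_0=\xi$ and $y_t=X_tG_t\hat y_{t-1}$, where $\hat y_t$ is $y_t$ rounded to accuracy $\rho$. Extend the protocol so that, in round $t$, each processor also broadcasts its block of $\hat y_t$. With $c=1+\ell(2+1/\rho)$, the extended protocol has cost at most $C+(c-1)n$.

Let $\mathcal H_{-1}$ be the public information after the preparation, including $\mathcal F$. Let $\mathcal H_0$ add $\xi$, and let $\mathcal H_t$ be the public information after round $t$. Define

$$
f_t=\mathbb E\,\gamma_{a_tn}(y_t\mid\mathcal H_{t-1}).
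$$

The bound $\mathbb E\exp(v^T\xi)\le\exp(\|v\|^2/2n)$ gives $f_0\le\sqrt{2a_0}=\rho$.

For $1\le t<\ell$, let $\mathcal G_t$ consist of $\mathcal H_{t-1}$ and the round-$t$ messages of the processors outside $\mathcal U_t$. Let $\mathcal G_0=\mathcal H_{-1}$. By (R), or by the independence of $\xi$ when $t=0$:

- $y_t$ has the same law given $\mathcal G_t$ as given $\mathcal H_{t-1}$;
- $X_{t+1}$ has the same law given $\mathcal H_t$ as given $\mathcal G_t$.

The second property, (2.11) and the independence of $\xi$ imply

$$
\mathbb E\,\gamma_n(X_{t+1}\mid\mathcal G_t)=\mathbb E\,\gamma_n(X_{t+1}\mid\mathcal H_t)\le\mathbb E\,\gamma_{C+cn}(X_{t+1}\mid\mathcal F)\le\epsilon .
$$

Take $\epsilon\le\rho\min_t\epsilon_t$. By Markov's inequality, Lemma 2.4 applies to the law of $X_{t+1}G_{t+1}$ given $\mathcal G_t$, except on an event of $\mathcal G_t$ of probability at most $\rho$.

Let $\phi(v)=\gamma_{a_{t+1}n}(X_{t+1}G_{t+1}v\mid\mathcal G_t)$. By the second property again,

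$$
\gamma_{a_{t+1}n}(y_{t+1}\mid\mathcal H_t)=\phi(\hat y_t)\le\phi(y_t)+\rho .
$$

Outside the exceptional event, Lemma 2.4 and the first property give

$$
\mathbb E[\phi(y_t)\mid\mathcal G_t]\le\rho+\gamma_{a_tn}(y_t\mid\mathcal H_{t-1}).
$$

On that event, $\phi(y_t)\le1$. Hence $f_{t+1}\le f_t+3\rho$.

Since $z$ is $\mathcal H_{\ell-1}$-measurable, $|\mathbb E\,z^Ty_\ell|\le f_\ell\le(3\ell+1)\rho$. Finally, $y_\ell$ differs from $X_\ell G_\ell\cdots X_1G_1\xi$ by at most $\ell\rho$. $\square$

We next apply this lemma to the increments of the iteration.

**Lemma 2.6.** *For $\kappa$, $k$ and $\eta$, there are $m$, $\epsilon>0$ and $c$ such that (2.9) and (2.10) hold whenever $\mathcal F$ is admissible and each of its test matrices $X$ satisfies*

$$
\mathbb E\,\gamma_{C+cn}(X-\overline X\mid\mathcal F)\le\epsilon. \tag{2.13}
$$

**Proof.** The increments $\delta^\ell=h^\ell-h^{\ell-1}$ satisfy

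$$
\delta^1=(SF-\overline{SF})\Lambda\xi-TG_o\overline{SF}\Lambda\xi,\qquad\delta^{\ell+1}=-TG_o\delta^\ell .
$$

Since $\overline T=0$, the vector $\delta^\ell$ is a sum of two products as in Lemma 2.5, each with $\ell$ local factors, up to bounded scalar multiples. Call a quantity *negligible* if, for fixed $m$, it can be made arbitrarily small by the choice of $\epsilon$ and $c$.

We first prove convergence in mean square. For $0\le r<m$,

$$
G_oTY_rTG_o=Y_{r+1}+\big(G_o\overline{TY_rT}\,G_o\big)_o+G_o\big(TY_rT-\overline{TY_rT}\big)G_o .
$$

Evaluate these quadratic forms at $\delta^\ell$, with $\ell=m-r$. The last two terms give products as in Lemma 2.5, with $2\ell$ and $2\ell+1$ local factors, in which $z$ is a public matrix applied to $\xi$. Their expectations are therefore negligible. Thus

$$
\mathbb E\,(\delta^{\ell+1})^TY_r\delta^{\ell+1}-\mathbb E\,(\delta^\ell)^TY_{r+1}\delta^\ell
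$$

is negligible. Summing over $r$ shows that $\mathbb E\|\delta^{m+1}\|^2-\mathbb E(\delta^1)^TY_m\delta^1$ is negligible too.

Now $\delta^1=\Gamma\xi$, where $\|\Gamma\|\le3\kappa^5$ and $\xi$ is independent of $(\Gamma,Y_m)$. Lemma 2.1 gives $\mathbb E(\delta^1)^TY_m\delta^1\le9\kappa^{11}q^m$.

By (2.8), $S^{-1}\delta^{m+1}=Fb-h^m-(K-\tilde K)u^m$. Since $Z^T\tilde KG=Z^T$, multiplication by $Z^T$ gives $Z^TS^{-1}\delta^{m+1}=Z^T(Fb-Ku^m)$. Hence

$$
u-u^m=Z(Z^TKZ)^{-1}Z^TS^{-1}\delta^{m+1},
$$

and, up to a negligible term,

$$
\mathbb E\|u-u^m\|^2\le9\kappa^{13}q^m. \tag{2.14}
$$

We now turn to (2.10). Let $t\le k$ and $\|z\|\le1$. The expression inside the absolute value equals

$$
2\,\mathbb E\,(u-u^t)^TV^T(Vu^t-z).
$$

The vector $u^t$ is bounded in terms of $\kappa$ and $k$. Running (2.8) with rounding approximates it to any fixed accuracy by a vector $\hat u^t$, in $t$ rounds and at cost $c'n$. Choose this accuracy so that replacing $V^T(Vu^t-z)$ by $z'=V^T(V\hat u^t-z)$ changes the expression by at most $\eta/3$. Then $z'$ is the output of a $t$-round protocol of cost $C+c'n$, and its norm has a bound that does not depend on $m$.

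For $m>k$, write

$$
u-u^t=(u-u^m)+\sum_{\ell=t+1}^mG\delta^\ell .
$$

By (2.14), we can fix $m$ so that the first term contributes at most $\eta/3$ plus a negligible amount. Every $\delta^\ell$ in the sum has more than $t$ local factors, so $\mathbb E(Gz')^T\delta^\ell$ is negligible by Lemma 2.5. Choosing $\epsilon$ and $c$ now proves (2.10).

For a general output $z$, projection onto the unit ball does not increase $\|Vu-z\|$. This gives (2.9). $\square$

It remains to show that probing enforces (2.13). The difficulty is that the test matrices change from one stage to the next.

**Lemma 2.7.** *For $\kappa$, $m$ and $\epsilon>0$, there are $\rho>0$ and $c\ge1$ with the following property. If $s\ge1$ and $np\ge cs$, then at all but at most $c$ stages $i$, every test matrix $X$ of $\mathcal F_i$ satisfies $\mathbb E\gamma_s(X-\overline X\mid\mathcal F_i)\le\epsilon$.*

**Proof.** Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$ and $|X|^2=\mathbb E\langle X,X\rangle$. Let $X_i$ be one of the test matrices at stage $i$, with $\|X_i\|\le\beta$. Let $\Xi$ be the broadcast approximation of $X_i\Omega$.

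Take an $\mathcal F_i$-measurable codebook of size at most $2^s$. For each $B$ in it, estimate $\langle B,X_i-\mathbb E_iX_i\rangle$ by

$$
\operatorname{tr}\big((B\Omega)^T(\Xi-(\mathbb E_iX_i)\Omega)\big).
$$

By (HW) in dimension $np$, the expected largest estimation error is at most $\rho+2\beta c_0\sqrt{s/(np)}$. The element $\hat B$ with the largest estimate is $\mathcal F_{i+1}$-measurable, so

$$
\mathbb E\langle\hat B,X_i-\mathbb E_iX_i\rangle\le|\mathbb E_{i+1}X_i-\mathbb E_iX_i| .
$$

It follows that

$$
\mathbb E\,\gamma_s(X_i-\mathbb E_iX_i\mid\mathcal F_i)\le|\mathbb E_{i+1}X_i-\mathbb E_iX_i|+2\rho+4\beta c_0\sqrt{s/(np)}. \tag{2.15}
$$

We must show that the first term on the right is rarely large. Call a sequence of random matrices *steady* if its spectral norms are bounded and, for each $\tau>0$, the indices can be split into boundedly many intervals on each of which it has $|\cdot|$-diameter at most $\tau$. The bounds may depend on $\kappa$, on $\tau$ and on the formula defining the sequence, but on nothing else.

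By refining partitions, one sees that steadiness is preserved by sums, products, block-diagonal parts, and inverses whose norms are bounded. It is also preserved by limits in the spectral norm that are uniform over all indices and problems.

It is preserved by $X_i\mapsto\mathbb E_iX_i$ as well. Indeed, consider an interval starting at $i_0$ on which $(X_i)$ has diameter at most $\tau$. There, $\mathbb E_iX_i$ is within $\tau$ of the martingale $\mathbb E_iX_{i_0}$. Start a new subinterval whenever this martingale has moved by more than $\tau$ since the previous start. Its increments are orthogonal, so this happens at most $|X_{i_0}|^2/\tau^2$ times. On each subinterval, $(\mathbb E_iX_i)$ has diameter at most $4\tau$.

The constant sequences $I$, $K$ and $F$ are steady. For two elements of $\mathcal K$ we have $G-G'=G(\tilde K'-\tilde K)G'$. A steady sequence in $\mathcal K$ therefore produces steady sequences $G$, $S$ and $T$. Moreover, for any public $\tilde K\in\mathcal K$, equation (2.4) gives

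$$
\Psi(\tilde K)=(\overline S)^{-1}\,\overline{SK},\qquad(\overline S)^{-1}=I+(\Psi(\tilde K)-\tilde K)G_d,
$$

and the last matrix has norm at most $\kappa$.

Let $\Psi_i$ be the map associated with $\mathcal F_i$. By induction on $r$, the sequence $(\Psi_i^r(I))_i$ is steady for every $r$. By (2.7), so is the sequence of fixed points. Hence so are the test matrices $X_i$ and their means $\mathbb E_iX_i$. Finally,

$$
|\mathbb E_{i+1}X_i-\mathbb E_iX_i|\le|X_i-X_{i+1}|+|\mathbb E_{i+1}X_{i+1}-\mathbb E_iX_i|,
$$

which is at most $\epsilon/2$ except at boundedly many indices. Choosing $\rho$ and $c$ in (2.15) completes the proof. $\square$

**Proof of Theorem 2.2.** Take $m$, $\epsilon$ and a constant $c_1$ from Lemma 2.6. Apply Lemma 2.7 with $s=C+c_1n\le(1+c_1)C$. $\square$

## 3. An illustrative example

Let $N=2$, $Z_1=Z_2=I$, $F=\Lambda=I$ and $\kappa>1$. Take

$$
K_j=\frac{\kappa+1}2I+\frac{\kappa-1}2U_j ,
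$$

where $U_j$ is block diagonal with blocks of even order $r\ge4$. Each block is $O\operatorname{diag}(I_{r/2},-I_{r/2})O^T$, with independent Haar-distributed $O\in SO(r)$. The problem is banded and has $O(nr)$ nonzero entries.

Set $\tau=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For trivial $\mathcal F$, substitution shows that (2.2) is solved by $\tilde K=\sqrt\kappa\,I$, with

$$
S_j=I-\tau U_j,\qquad T_j=2\sqrt\kappa\,\tau U_j .
$$

The $Y_l$ are multiples of the identity. Every centred test matrix is therefore a multiple of $U=\operatorname{diag}(U_1,U_2)$.

For a contraction $B$, the function $\langle B,U\rangle$ has mean zero and is $2/\sqrt n$-Lipschitz in the rotations, for the Frobenius metric. By [15, Theorem 5.17], a $\lambda$-Lipschitz function on a product of copies of $SO(r)$ exceeds its mean by $v$ with probability at most $\exp(-(r-2)v^2/(24\lambda^2))$. Hence $\gamma_s(U)=O(\sqrt{s/(nr)})$ for $s\ge1$. If $r\to\infty$ and $C=o(nr)$, Lemma 2.6 thus applies without any probing.

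The iterates are

$$
x^k=\frac1{2\sqrt\kappa}\sum_{|w|\le k}(-\tau)^{|w|}\,w\,(b_1+b_2),
$$

where $w$ ranges over the alternating products of $U_1$ and $U_2$, and $|w|$ is the number of factors. For $w\ne w'$, the matrix $w^Tw'$ reduces to a nonempty alternating product. Distinct terms are therefore asymptotically orthogonal in mean square, by Lemma 2.5. There are two products of each positive length, so

$$
\mathbb E\|u-u^k\|^2\longrightarrow\frac{\tau^{2k+2}}{\kappa(1-\tau^2)}>0 .
$$

No $k$-round protocol of cost $o(nr)$ does asymptotically better.

On the other hand, the $r\times r$ contractions have a $\rho$-net in the spectral norm with at most $(3/\rho)^{r^2}$ elements. A preparation phase of cost $C=O(nr)$ can thus describe $K$ to any fixed accuracy, after which no round is needed. A bounded number of rounded probing stages with $p=o(r)$, followed by the rounded iteration, has cost $o(nr)$ and cannot compete with it. The order $C/n$ in Theorem 2.2 therefore cannot be lowered.

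## 4. Application to weakly-constrained data assimilation

In the notation of [11], with $N\ge1$ sub-windows and states $x_j\in\mathbb R^{n_x}$, the linearized 4D-Var problem is

$$
\min_x\ \frac12\|Lx-b\|^2_{D^{-1}}+\frac12\|Hx-d\|^2_{R^{-1}}. \tag{4.1}
$$

Here $(Lx)_0=x_0$ and $(Lx)_j=x_j-M_jx_{j-1}$, while $D=\operatorname{diag}(B,Q_1,\dots,Q_N)$, $H=\operatorname{diag}(H_j)$ and $R=\operatorname{diag}(R_j)$. The Hessian is the sum of the forms

$$
q_0=\|x_0\|^2_{B^{-1}}+\|H_0x_0\|^2_{R_0^{-1}},\qquad q_j=\|x_j-M_jx_{j-1}\|^2_{Q_j^{-1}}+\|H_jx_j\|^2_{R_j^{-1}},
$$

each of which is assigned to one processor.

We assume that the covariances and observation operators are known to all processors, and that each $H_j$ has at most $n_x$ rows. The processors' data, which determine the $M_j$, are independent with known laws. The vector $(b,d)$, padded with zeros, satisfies A3. We also assume that $M_j$, $H_j$, $B^{-1}$, $Q_j^{-1}$ and $R_j^{-1}$ have norms at most $\beta$, and that for some $\mu\in[0,1)$ and all $x$,

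$$
\|x_0\|^2\le\beta q_0,\qquad\|x_j\|^2\le\mu\|x_{j-1}\|^2+\beta q_j. \tag{4.2}
$$

This is a detectability condition: an unobserved perturbation that follows the model must decay. It holds for a suitable $\beta$ if the covariances are bounded and $\|M_j\|\le\mu$, or if the $H_j^TR_j^{-1}H_j$ are uniformly positive definite. For any bounded models and covariances it can be enforced by rescaling the $x_j$ geometrically, although $\beta$ then depends on $N$.

**Corollary 4.1.** *Under these assumptions, Theorem 2.2 and Corollary 2.3 apply to (4.1) with $n=2n_x(N+1)$, and with constants depending only on $\beta$, $\mu$, $k$ and $\eta$. The preconditioner has the form*

$$
P=\tilde L^T\tilde D^{-1}\tilde L+H^TR^{-1}H+\tilde O. \tag{4.3}
$$

*Here $\tilde L$ is $L$ with each $M_j$ replaced by a public matrix $\tilde M_j$, one has $\tilde D=\operatorname{diag}(B,\tilde Q_1,\dots,\tilde Q_N)$ with $\tilde Q_j\succeq Q_j$, and $\tilde O$ is block diagonal and positive semidefinite.*

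**Proof.** Let $\nu=1/(2\beta)$. Add $\nu(\|x_{j-1}\|^2-\|x_j\|^2)$ to $q_j$, omitting the first term for $j=0$ and the second for $j=N$. These shifts sum to zero. By (4.2), the shifted $q_0$ is at least $\nu\|x_0\|^2$. For $j\ge1$, the shifted $q_j$ is at least

$$
\frac12q_j+\frac{1-\mu}{2\beta}\|x_{j-1}\|^2\ge\frac{1-\mu}{4\beta}\big(\|x_{j-1}\|^2+\|x_j\|^2\big).
$$

After padding and scaling by constants, A1–A3 hold with $\kappa$ depending only on $\beta$ and $\mu$.

Now remove the shifts from both $K$ and $\tilde K$. This changes neither $P$, nor $K-\tilde K$, nor $K+\omega$. The iteration is therefore unchanged, $\Psi$ commutes with the shift, and (2.5) and (2.6) remain valid. These two formulas show that the iterates of $\Psi$ started at $\overline K$ are positive semidefinite. The same then holds for the limit $\tilde K$ and for $\omega$.

Let $\tilde q_j$ be the form of $\tilde K_j$. Since $q_0$ is public, $\tilde q_0=q_0$. The shifted forms are nonnegative, so $\sum_{i<j}\tilde q_i\ge\nu\|x_{j-1}\|^2$. By (2.5),

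$$
w^T\omega_jw\ge\nu\|w_{j-1}\|^2\qquad\text{for }w=(w_{j-1},w_j). \tag{4.4}
$$

By (2.6), the form $\tilde q_j-\|H_jx_j\|^2_{R_j^{-1}}$ equals

$$
\min_{\overline w=0}\ \mathbb E\Big[\|x_j+w_j-M_j(x_{j-1}+w_{j-1})\|^2_{Q_j^{-1}}+\|H_jw_j\|^2_{R_j^{-1}}+w^T\omega_jw\ \Big|\ \mathcal F\Big],
$$

which is nonnegative. Denote its diagonal block in $x_j$ by $\tilde Q_j^{-1}$. The choice $w=0$ shows that this block is at most $Q_j^{-1}$.

The block is also positive definite. Indeed, if the form vanishes at $(0,x_j)$, then $w_{j-1}=0$ by (4.4). This forces $w_j=-x_j$, and $\overline w=0$ gives $x_j=0$. Completing the square in $x_j$ and summing over $j$ now yields (4.3). $\square$

A product with $K_j$ costs one tangent-linear and one adjoint integration over a sub-window. To match every method that communicates on average $\sigma\ge1$ bits per state variable and sub-window, it is thus enough to run $O(\sigma)$ such integrations per sub-window. For fixed $\beta$, $\mu$, $k$ and $\eta$, this number grows neither with $n_x$ nor with $N$. The tolerance refers to the error over the whole window, with a normalized right-hand side.

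In the case analysed in [11], where the observation term is absent, the method is explicit.

**Corollary 4.2.** *If in addition $H=0$, then $\tilde O=0$ and $\tilde M_j=\overline{M_j}$. With $\Delta_j=M_j-\tilde M_j$ and $\Pi_0=B$,*

$$
\tilde Q_j=Q_j+\overline{\Delta_j\Pi_{j-1}\Delta_j^T},\qquad\Pi_j=\tilde M_j\Pi_{j-1}\tilde M_j^T+\tilde Q_j. \tag{4.5}
$$

*The iteration (2.8) becomes $x^0=\tilde L^{-1}b$, $\ x^{t+1}=x^t+\tilde L^{-1}(b-Lx^t)$.*

**Proof.** We argue backwards from $j=N$. Suppose that $\tilde q_i=\|x_i-\tilde M_ix_{i-1}\|^2_{\tilde Q_i^{-1}}$ for all $i>j$. These terms can be made to vanish in (2.5). By (4.4), the form $\omega_j$ is then $\|x_{j-1}\|^2_{\Pi^{-1}}$ for a public $\Pi\succ0$, and

$$
(K_j+\omega_j)^{-1}=\begin{pmatrix}\Pi&\Pi M_j^T\\ M_j\Pi&Q_j+M_j\Pi M_j^T\end{pmatrix}.
$$

By (2.2), the conditional mean of this matrix is $(\tilde K_j+\omega_j)^{-1}$. That mean has the same form, with $\overline{M_j}$ and $Q_j+\overline{\Delta_j\Pi\Delta_j^T}$ in place of $M_j$ and $Q_j$. This completes the induction. Eliminating $x_0,\dots,x_{j-2}$ in (2.5) then identifies $\Pi$ with $\Pi_{j-1}$.

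Suppose next that $h_0^t=B^{-1}c_0$ and $h_i^t=(-\tilde M_i,\ I)^T\tilde Q_i^{-1}c_i$, so that $x^t=\tilde L^{-1}c$. The problem solved by processor $j$ has zero residual, and its solution agrees with $x^t$ before time $j$. Hence $h^{t+1}$ has the same form, with $c_0$ replaced by $b_0$ and $c_j$ by $b_j+\Delta_jx^t_{j-1}$. Taking $c=0$ shows that $SFb$, and therefore $h^0$, corresponds to $c=b$. Thus $\tilde Lx^0=b$ and $\tilde Lx^{t+1}=b+(\tilde L-L)x^t$. $\square$

This iteration is parareal [14], with the conditional mean of the model given the probes as its coarse propagator. Formula (4.5) shows how the approximation and the weights should be combined: the error of the approximate model is counted as additional model error, as in the approximation-error approach to inverse problems [13].

For instance, take $N=1$, $B=\alpha I$, $Q_1=I$ and $\Delta_1$ equal to twice an orthogonal matrix, which mirrors the example of [11]. Keeping the original weights gives a preconditioned Hessian with condition number $(\sqrt{1+\alpha}+\sqrt\alpha)^4\sim16\alpha^2$. Formula (4.5) gives $\tilde Q_1=(1+4\alpha)I$ and the condition number $(\sqrt{1+4\alpha}+2\sqrt\alpha)^2\sim16\alpha$.

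## 5. Conclusions

For independent, uniformly conditioned terms with known laws, one linear iteration matches the mean-square accuracy of all protocols with a given communication budget, round by round and up to any fixed tolerance. Its preconditioner is obtained by random probing, with a communication overhead that is a constant factor, whatever the dimension and the number of processors. In weakly-constrained 4D-Var under (4.2), this preconditioner is the Hessian of another assimilation problem, in which the weights change together with the model.

The result concerns information and communication only. It does not bound the arithmetic needed to form the conditional expectations or to apply $P^{-1}$, and the constants in the proof grow very quickly with $\kappa$, $k$ and $1/\eta$. Polynomial constants, dependent sub-windows, and the replacement of the conditional expectations by practical ensemble estimates [8] are left open.
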